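# A short convergence proof for inertial stochastic Bregman inexact ADMMs without constructing a potential function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Lan and Jiang stated an $O(1/K)$ stationarity rate for an inertial stochastic Bregman inexact alternating direction method of multipliers (ADMM) on nonconvex, nonsmooth problems. We give a short proof of this rate. We sum the increments of the augmented Lagrangian itself and estimate whole sequences in a mean-square norm. The triangle inequality then handles both the multiplier recursion, for every dual stepsize in $(0,2)$, and the inertial recursion. The parameter condition printed with the original theorem cannot be satisfied, and we show that its obvious repair is insufficient. We therefore work under one explicit, satisfiable inequality. The same estimate gives a linear rate under an error bound.

**Keywords:** convergence rate; nonconvex, nonsmooth optimization; stochastic inexact ADMM; inertial techniques; small-gain argument

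**Mathematics Subject Classification:** 90C26, 90C15, 65K05, 49J52

## 1. Introduction

Many learning models combine a smooth loss with a nonsmooth penalty on a linear image of the unknown. An example is the graph-guided fused LASSO [1], which adds an $\ell_1$ penalty on $Ax$ to an average $f(x)$ of sample losses. With an auxiliary variable, it becomes a case of

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\tag{1.1}$$

where $f$ is smooth, $g$ is locally Lipschitz, $A\neq0$, and neither function need be convex.

Analyses of the nonconvex ADMM, such as those of Hong et al. [2] and Wang et al. [3], show that the primal descent of the augmented Lagrangian outweighs the ascent caused by the multiplier. Gonçalves et al. [4] and Boţ and Nguyen [5] allowed every dual stepsize $s\in(0,2)$. They derived a one-step inequality for squared multiplier increments and added tuned memory terms to the Lagrangian to obtain a decreasing potential. Bai et al. [6] treated inexact subproblems, and Zeng et al. [7] treated stochastic inexact ones.

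Bregman distances were brought into the nonconvex ADMM by Wang et al. [8]. Inertial versions were studied by Hien et al. [9], Chao et al. [10] and Jin et al. [11]. Yang, Lan and Jiang [12] combined the framework of [7] with Bregman distances and the extrapolation of [10], and called the resulting methods ISBI-ADMMs. Their main result [12, Theorem 1] is an $O(1/K)$ rate that does not use the Kurdyka–Łojasiewicz property. Its proof separates the cases $s\le1$ and $s>1$ and uses a potential with four memory terms.

The conclusion, however, only requires a bound on a sum over iterations, so nothing has to decrease at each step. We therefore sum first and estimate afterwards. Comparing norms of whole sequences is the small-gain idea of Zames [13], used in optimization by Nedić et al. [14] and Hu and Lessard [15]. Lin et al. [16] also bound dual ascent cumulatively, for a different class of problems and together with a Lyapunov function. Our contributions are as follows.

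(i) We prove the conclusion of [12, Theorem 1] without constructing a potential or distinguishing cases in $s$. The whole proof consists of Lemmas 1–3 and the proof of Theorem 1. It covers every quadratic potential at once, including that of [12].

(ii) The parameter condition [12, (4.8)] requires positive numbers to be negative, so the printed theorem is vacuous. We replace it by the satisfiable inequality (4.3). Examples show that the obvious repair gives a false statement, and that the inertial parameter $\theta=1$ must be excluded under the stated inexactness criteria. We recover $\theta=1$ under the different criterion that the proof in [12] actually uses.

(iii) As a by-product, we obtain a version of the linear rate of [12, Theorem 2].

Section 2 fixes notation, Section 3 recalls the method, and Section 4 contains the proofs. Section 5 gives the examples, and Section 6 concludes.

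## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm. The smallest positive and the largest eigenvalue of $A^\top A$ are $\sigma_A$ and $P_A$. Thus $|A^\top p|\ge\sqrt{\sigma_A}\,|p|$ for $p\in\operatorname{Im}A$. If $\nabla f$ is $L_f$-Lipschitz, then

$$|f(x')-f(x)-\langle\nabla f(x),x'-x\rangle|\le\tfrac{L_f}{2}|x'-x|^2.\tag{2.1}$$

The Clarke subdifferential $\partial$ of a locally Lipschitz function has closed graph, contains $0$ at a local minimizer, and satisfies $\partial(g+\phi)=\partial g+\nabla\phi$ for $\phi\in C^1$ [17].

**Definition 1.** For $\beta>0$ and $w=(x,y,\lambda)$, the augmented Lagrangian of (1.1) is

$$\mathcal L(w)=f(x)+g(y)-\langle\lambda,Ax+By-b\rangle+\tfrac\beta2|Ax+By-b|^2.$$

The stationary set is $\Omega^*=\{w:0\in\partial\mathcal L(w)\}$. Equivalently, $A^\top\lambda=\nabla f(x)$, $B^\top\lambda\in\partial g(y)$ and $Ax+By=b$.

**Definition 2.** The Bregman distance of a differentiable convex function $\psi$ is $D_\psi(y',y)=\psi(y')-\psi(y)-\langle\nabla\psi(y),y'-y\rangle$.

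**Definition 3.** Fix integers $0\le n<N$. For sequences $p,q$ of square-integrable random vectors, put

$$\langle\!\langle p,q\rangle\!\rangle=\sum_{k=n+1}^N\mathbb E\langle p^k,q^k\rangle,\qquad\|p\|=\langle\!\langle p,p\rangle\!\rangle^{1/2}.$$

The delayed sequence $p_-$ has terms $p^{k-1}$, and $\Delta p=p-p_-$.

**Lemma 1.** *If $\mathbb E|p^n|^2\le\varepsilon^2$ with $\varepsilon\ge0$, and $|t|\le1$, then*

$$\|p_-\|\le\|p\|+\varepsilon,\qquad(1-|t|)\|p\|\le\|p-tp_-\|+\varepsilon.$$

*Proof.* We have $\|p_-\|^2\le\|p\|^2+\varepsilon^2$ and $\|p\|\le\|p-tp_-\|+|t|\,\|p_-\|$. ∎

## 3. Presentation of the ISBI-ADMMs

We recall the method of [12], with deterministic starting points $w^0$ and $\bar x^{-1}$. For $k\ge0$, write

$$r^k=Ax^k+By^k-b,\qquad v^k=x^k-\bar x^{k-1},\qquad\bar x^k=x^k+\theta v^k.$$

These definitions give the inertial recursion

$$v+\theta v_-=\Delta x.\tag{3.1}$$

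### 3.1. The update of $y$

The nonsmooth block is minimized at the extrapolated point:

$$y^k\in\arg\min_y\ \mathcal L(\bar x^{k-1},y,\lambda^{k-1})+D_{\psi_1}(y,y^{k-1}).\tag{3.2}$$

### 3.2. The inexact update of $x$

Let $\widetilde\nabla f(x^{k-1})$ be a gradient estimate with batch size $M_k$ and mean-square error at most $\nu_k=\sigma^2/M_k$. Then

$$x^k\approx\arg\min_x\ \langle\widetilde\nabla f(x^{k-1}),x\rangle+\tfrac\beta2\big|Ax+By^k-b-\lambda^{k-1}/\beta\big|^2+D_{\psi_2}(x,x^{k-1}).\tag{3.3}$$

Accuracy is measured by the residual and the descent,

$$\xi^k=\nabla_x\mathcal L(x^k,y^k,\lambda^{k-1}),\qquad G^k=\mathcal L(x^{k-1},y^k,\lambda^{k-1})-\mathcal L(x^k,y^k,\lambda^{k-1}).$$

For fixed constants $c,c',\delta>0$, any $x^k$ is accepted for which

$$\mathbb E|\xi^k|^2\le c^2\big(\mathbb E|\Delta x^k|^2+\mathbb E|\Delta y^k|^2+\nu_k\big),\tag{3.4}$$

$$\mathbb E\,G^k\ge\tfrac\delta2\,\mathbb E|\Delta x^k|^2-c'\nu_k.\tag{3.5}$$

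The criteria [12, (3.5)] are the conditional versions of these, with $c=L_{\psi_2}\delta$ and $c'=(\zeta_{\psi_2}\delta)^2/2$. Here $L_{\psi_2}$ is the Lipschitz constant of $\nabla\psi_2$, and $\zeta_{\psi_2}>0$ is arbitrary. They imply (3.4) and (3.5) on taking expectations.

### 3.3. The update of $\lambda$

The multiplier step is

$$\lambda^k=\lambda^{k-1}-s\beta r^k.\tag{3.6}$$

We define $\lambda^{-1}$ by (3.6) with $k=0$, which also defines $\xi^0$.

> **Algorithm 1** (ISBI-ADMMs [12]).
> **Input:** $w^0$, $\bar x^{-1}$, $\beta>0$, $s\in(0,2)$, $\theta\in[0,1]$.
> **For** $k=1,2,\dots$: form $\bar x^{k-1}$; compute $y^k$ by (3.2); find $x^k$ satisfying (3.4) and (3.5); update $\lambda^k$ by (3.6).

**Remark 1.** As is implicit in [12], the iterates are assumed to exist and be square integrable, with each $g(y^k)$ integrable.

## 4. Convergence analysis

The following part of [12, Assumption 1] is in force throughout. The gradient estimator and $\psi_2$ enter only through (3.4) and (3.5).

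**Assumption 1.** (a) *$\nabla f$ is $L_f$-Lipschitz, and $\nabla\psi_1$ is Lipschitz.*

(b) *$\psi_1$ is $\delta$-strongly convex.*

(c) *$\operatorname{Im}B\cup\{b\}\subseteq\operatorname{Im}A$.*

We use the constants

$$h=1-|1-s|,\qquad\Lambda=L_f+2c,\qquad\rho=\frac{\Lambda}{h\beta\sqrt{\sigma_A}},\qquad\alpha=s\beta\rho^2=\frac{s\Lambda^2}{h^2\beta\sigma_A}.$$

Let $z^k=(\Delta x^k,\Delta y^k,r^k,v^k,\xi^k)$, with $\Delta x^0=0$ and $\Delta y^0=0$. For $n,N$ as in Definition 3, define $d,\varepsilon\ge0$ by

$$d^2=\|\Delta x\|^2+\|\Delta y\|^2,\qquad\varepsilon^2=\mathbb E|z^n|^2+\sum_{k=n+1}^N\nu_k.$$

Constants written $C$, or implied by $O(\cdot)$, never depend on $n$, $N$, the number $K$ of iterations, or the batch sizes.

### 4.1. Estimates for the dual multipliers

Since $\Delta\lambda=-s\beta r$, it suffices to estimate $r$.

**Lemma 2.** *We have*

$$\|\xi\|\le cd+O(\varepsilon),\qquad\|r\|\le\rho d+O(\varepsilon),\qquad\|\Delta r\|\le2\sqrt s\,\rho d+O(\varepsilon).\tag{4.1}$$

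*If $\theta<1$, then also $\|z\|=O(d+\varepsilon)$.*

*Proof.* The first bound follows by summing (3.4). Taking differences in $\xi^k=\nabla f(x^k)-A^\top\lambda^{k-1}+\beta A^\top r^k$ and using (3.6) gives the usual multiplier recursion (cf. [4]):

$$\beta A^\top\big(r^k-(1-s)r^{k-1}\big)=\xi^k-\xi^{k-1}-\nabla f(x^k)+\nabla f(x^{k-1}).$$

Every $r^k$ lies in $\operatorname{Im}A$, so

$$\|r-(1-s)r_-\|\le\frac{\|\xi\|+\|\xi_-\|+L_fd}{\beta\sqrt{\sigma_A}}\le h\rho d+O(\varepsilon).\tag{4.2}$$

Lemma 1 with $t=1-s$ gives the second bound. The third follows from $\Delta r=(r-(1-s)r_-)-sr_-$ and $h+s=2\min\{s,1\}\le2\sqrt s$. Finally, (3.1) and Lemma 1 with $t=-\theta$ give $(1-\theta)\|v\|\le d+\varepsilon$. ∎

### 4.2. Global convergence and the sublinear rate

Our parameter condition is

$$0\le\theta<1,\qquad\frac{(1+\theta)^2}{1-\theta}\,\alpha+2\theta\Lambda<(1-\theta)^2\,\frac\delta2.\tag{4.3}$$

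For given $c$, $\delta$ and $s\in(0,2)$, it holds for all large $\beta$ as soon as $4\theta\Lambda<(1-\theta)^2\delta$.

**Lemma 3.** *Under* (4.3) *there are $\mu,C>0$ such that, for all $0\le n<N$,*

$$\mathbb E\mathcal L(w^N)+\mu\|z\|^2\le\mathbb E\mathcal L(w^n)+C\varepsilon^2.\tag{4.4}$$

*Proof.* Write $X\lesssim Y$ for $X\le Y+O(\varepsilon d+\varepsilon^2)$. By Lemmas 1 and 2, every sequence below has norm $O(d+\varepsilon)$, so this notation absorbs the $O(\varepsilon)$ terms in a product of two norms. Put

$$u=Av,\qquad\ell=\mathbb E\mathcal L(w^N)-\mathbb E\mathcal L(w^n),\qquad\Gamma=\sum_{k=n+1}^N\mathbb E\,G^k+\tfrac\delta2\|\Delta y\|^2.$$

The function $x\mapsto\mathcal L(x,y^k,\lambda^{k-1})-\mathcal L(x,y^{k-1},\lambda^{k-1})$ is affine with gradient $\beta A^\top B\Delta y^k$. By (3.2), it is at most $-\frac\delta2|\Delta y^k|^2$ at $\bar x^{k-1}=x^{k-1}+\theta v^{k-1}$. Evaluating it at $x^{k-1}$ shows that the $y$-update changes $\mathcal L$ by at most

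$$-\tfrac\delta2|\Delta y^k|^2-\beta\theta\langle u^{k-1},B\Delta y^k\rangle.$$

The $x$-update changes $\mathcal L$ by $-G^k$, and the $\lambda$-update by $s\beta|r^k|^2$. Summing and using $B\Delta y=\Delta r-A\Delta x$, we get

$$\ell\le s\beta\|r\|^2+\beta\theta\langle\!\langle u_-,A\Delta x-\Delta r\rangle\!\rangle-\Gamma.$$

Since $\|u_-\|\,\|\Delta r\|\le(1-\theta)\|u_-\|^2+\frac{\|\Delta r\|^2}{4(1-\theta)}$, the bounds (4.1) yield

$$\ell\lesssim\frac{\alpha}{1-\theta}d^2+\beta\theta(1-\theta)\|u\|^2+\beta\theta\langle\!\langle u_-,A\Delta x\rangle\!\rangle-\Gamma.\tag{4.5}$$

We bound the last two terms in two ways, using $A\Delta x=u+\theta u_-$. First, $\langle\!\langle u_-,A\Delta x\rangle\!\rangle\lesssim(1+\theta)\|u\|^2$, while $-\Gamma\lesssim-\frac\delta2d^2$ by (3.5). Hence

$$\ell\lesssim\Big(\frac\alpha{1-\theta}-\frac\delta2\Big)d^2+2\theta\beta\|u\|^2.\tag{4.6}$$

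Second, expanding $\mathcal L(\cdot,y^k,\lambda^{k-1})$ at $x^k$ and using (2.1) gives

$$G^k\ge\tfrac\beta2|A\Delta x^k|^2-\langle\xi^k,\Delta x^k\rangle-\tfrac{L_f}2|\Delta x^k|^2,$$

so $-\Gamma\lesssim\frac\Lambda2d^2-\frac\beta2\|A\Delta x\|^2$. Since $2\theta\langle\!\langle u_-,A\Delta x\rangle\!\rangle-\|A\Delta x\|^2=\theta^2\|u_-\|^2-\|u\|^2$, we obtain from (4.5)

$$\ell\lesssim\Big(\frac\alpha{1-\theta}+\frac\Lambda2\Big)d^2-\frac{(1-\theta)^2}2\beta\|u\|^2.\tag{4.7}$$

Add $(1-\theta)^2$ times (4.6) to $4\theta$ times (4.7). The terms in $u$ cancel, leaving $(1+\theta)^2\ell\lesssim-\mu_0d^2$, where $\mu_0>0$ is the gap between the two sides of the second inequality in (4.3). Young's inequality gives $(1+\theta)^2\ell\le-\frac{\mu_0}2d^2+O(\varepsilon^2)$. As $\|z\|^2=O(d^2+\varepsilon^2)$, this proves (4.4). ∎

Stationarity is measured in [12] through a potential. To state the result in that form, let $Q$ be any fixed quadratic form and put

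$$\widehat{\mathcal L}(w,w',\bar x)=\mathcal L(w)+Q(w-w',\,x-\bar x),\qquad\bar w^k=(w^k,w^{k-1},\bar x^{k-1}).$$

The choice $Q=0$ gives $\mathcal L$, and another choice gives the potential [12, (4.9)]. There $x^{k-1}$ is held fixed when differentiating, which can only decrease the distance below.

**Theorem 1.** *Suppose that* Assumption 1 *and* (4.3) *hold, and that $\mathbb E\mathcal L(w^k)\ge\underline{\mathcal L}$ for all $k$, where $\underline{\mathcal L}$ is a fixed constant. Then, for every $K\ge1$,*

$$\sum_{k=1}^K\mathbb E\Big[|z^k|^2+\operatorname{dist}\big(0,\partial\widehat{\mathcal L}(\bar w^k)\big)^2\Big]\le C\Big(1+\sum_{k=1}^K\nu_k\Big).\tag{4.8}$$

*In particular:*

(i) *If $M_k=M$ for all $k$, then*

$$\min_{1\le k\le K}\mathbb E\Big[\operatorname{dist}\big(0,\partial\widehat{\mathcal L}(\bar w^k)\big)^2\Big]\le C\Big(\frac1K+\frac{\sigma^2}M\Big).$$

*This is $O(1/K)$ when $M$ is proportional to $K$, as in* [12].

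(ii) *If $\sum_k\nu_k<\infty$, then $z^k$ and $\operatorname{dist}(0,\partial\widehat{\mathcal L}(\bar w^k))$ tend to $0$ in mean square and almost surely. Almost surely, every cluster point of $(w^k)$ lies in $\Omega^*$.*

*Proof.* Lemma 3 with $n=0$ and $N=K$ gives the bound on $\sum_{k=1}^K\mathbb E|z^k|^2$. The optimality condition of (3.2) is

$$0\in\partial g(y^k)-B^\top\lambda^{k-1}+\beta B^\top(r^k-Av^k)+\nabla\psi_1(y^k)-\nabla\psi_1(y^{k-1}).$$

Together with (3.6), it shows that $\partial\mathcal L(w^k)$ contains

$$p^k=\Big(\xi^k+s\beta A^\top r^k,\ \ \beta B^\top(sr^k+Av^k)-\nabla\psi_1(y^k)+\nabla\psi_1(y^{k-1}),\ \ -r^k\Big),$$

and $|p^k|=O(|z^k|)$. The gradient of the $Q$-term is linear in $(\Delta x^k,\Delta y^k,-s\beta r^k,v^k)$, so it is $O(|z^k|)$ too. This proves (4.8), and (i) follows.

In case (ii), the series of the bracketed terms in (4.8) has finite expectation, so it converges almost surely. In particular, $p^k\to0$ almost surely. The last claim follows because $\partial\mathcal L$ has closed graph. ∎

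The main theorem is now proved. The next three remarks compare its hypotheses with those of [12].

**Remark 2** (The parameter condition). For $\tau>0$, let $\kappa=(1+\tau)s/(h^2\beta\sigma_A)$. The constants of [12] are

$$\widehat A=4\kappa c^2,\qquad\widehat B=\kappa(2L_f^2+4c^2),\qquad\widehat C=\Big(\frac{L_f^2}{s^2\beta\sigma_A}+\beta P_A\Big)\theta^2,$$

and its potential contains the term $\widehat C|v^k|^2$. Condition [12, (4.8)] amounts to

$$\widehat A+\widehat B<0,\qquad2\widehat A<\frac\delta2,\qquad\frac{L_f^2}{s^2\beta\sigma_A}<0,\qquad\widehat C<\frac\delta2.$$

The first and third inequalities are impossible. Comparison with [7, (12)] suggests dropping the third and reading the rest as

$$\max\{\widehat A+\widehat B,\ 2\widehat A,\ \widehat C\}<\delta/2.\tag{4.9}$$

Example 2 shows that the theorem is false under (4.9). However, $\alpha\le\widehat A+\widehat B$ and

$$2\theta\Lambda\le\frac{\Lambda^2}{\beta\sigma_A}+\beta\sigma_A\theta^2\le\alpha+\widehat C.$$

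Hence (4.3) follows from a joint bound on the same constants, namely $4(\widehat A+\widehat B)+\widehat C<(1-\theta)^3\delta/2$. For $\theta=0$, it already follows from (4.9).

**Remark 3** (The lower bound). Since $\mathcal L$ is affine in $\lambda$, the lower bound assumed in [12] cannot be global. We have read it along the iterates. One may instead assume $\underline F:=\inf\mathcal L(\cdot,\cdot,0)>-\infty$, which holds if $f$ and $g$ are bounded below. Indeed, as observed in [4], (3.6) gives

$$\mathcal L(w^k)\ge\underline F+\frac{\langle\lambda^k,\Delta\lambda^k\rangle}{s\beta}\ge\underline F+\frac{|\lambda^k|^2-|\lambda^{k-1}|^2}{2s\beta}.$$

Average (4.4), with $n=0$, over $N=1,\dots,2K$. The multiplier terms telescope, and at least half of the sums $\|z\|^2$ contain $\sum_{k=1}^K\mathbb E|z^k|^2$. This gives (4.8) with $\sum_{k=1}^{2K}\nu_k$ on the right, so (i) and (ii) still hold.

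**Remark 4** (The endpoint $\theta=1$). In place of the stated criterion (3.5), the proof in [12, (4.11)] uses descent from the extrapolated point:

$$\mathbb E\big[\mathcal L(\bar x^{k-1},y^k,\lambda^{k-1})-\mathcal L(x^k,y^k,\lambda^{k-1})\big]\ge\tfrac\delta2\mathbb E|v^k|^2-c'\nu_k.$$

With this criterion, Theorem 1 holds for every $\theta\in[0,1]$ such that $8\alpha+\theta\Lambda+\beta P_A\theta^2<\delta/2$.

To see this, put $\tilde d^{\,2}=\|v\|^2+\|\Delta y\|^2$. Then $d\le2\tilde d+\varepsilon$ by (3.1). The bounds (4.1) did not use (3.5), so $\|z\|=O(\tilde d+\varepsilon)$. From $\nabla_x\mathcal L(w^k)=\xi^k+s\beta A^\top r^k$, (2.1), Young's inequality and $s<2$,

$$\mathcal L(\bar x^k,y^k,\lambda^k)-\mathcal L(w^k)\le\theta|\xi^k||v^k|+s\beta|r^k|^2+\big(\tfrac{L_f}2+\beta P_A\big)\theta^2|v^k|^2.$$

Summed over the iterations, the three updates that follow extrapolation contribute at most $-\frac\delta2\tilde d^{\,2}+s\beta\|r\|^2+O(\varepsilon^2)$. Therefore

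$$\ell\le\big(8\alpha+\theta\Lambda+\beta P_A\theta^2-\tfrac\delta2\big)\tilde d^{\,2}+O(\varepsilon\tilde d+\varepsilon^2).$$

This gives (4.4), and the proof of Theorem 1 is unchanged.

### 4.3. The linear rate

Lemma 3 also yields a linear rate. We use parts (a), (c) and (d) of [12, Assumption 2].

**Assumption 2.** (a) *On each sublevel set of $\mathcal L$ there are $\varsigma,\tau_1>0$ such that $\operatorname{dist}(w,\Omega^*)\le\tau_1\operatorname{dist}(0,\partial\mathcal L(w))$ whenever the latter distance is at most $\varsigma$.*

(b) *$\Omega^*$ is nonempty, and its points with different values of $f+g$ are at least a fixed positive distance apart.*

(c) *There is $\gamma>0$ such that $g(y')\ge g(y)+\langle p,y'-y\rangle-\gamma|y'-y|^2$ for all $p\in\partial g(y)$, whenever $y,y'$ are within a fixed small distance of each other and of the $y$-projection of $\Omega^*$.*

**Theorem 2.** *Let the hypotheses of* Theorem 1 *hold, with $\nu_k=\nu$ for all $k$.*

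(i) *Suppose that, for some $F^*$, $\tau_0$ and $k_0\ge1$,*

$$|\mathbb E\mathcal L(w^k)-F^*|\le\tau_0\,\mathbb E|z^k|^2\qquad(k\ge k_0).\tag{4.10}$$

*Then there are $q\in(0,1)$ and $C$, which may also depend on $\tau_0$ and $k_0$, such that*

$$\mathbb E|z^k|^2+|\mathbb E\widehat{\mathcal L}(\bar w^k)-F^*|\le C(q^k+\nu)\qquad(k\ge k_0).$$

(ii) *If the iteration is deterministic, $\nu=0$ and* Assumption 2 *holds, then* (4.10) *holds and $w^k$ converges R-linearly to a point of $\Omega^*$.*

*Proof.* (i) We use Widman's hole-filling device [18]. Put $W_j=\sum_{i=k-j}^{k+j}\mathbb E|z^i|^2$. For $1\le j\le k-k_0$, Lemma 3 with $n=k-j$ and $N=k+j$, together with (4.10), gives

$$W_{j-1}\le C_1(W_j-W_{j-1}+j\nu).$$

Thus $W_{j-1}\le q(W_j+j\nu)$ with $q=C_1/(1+C_1)$. Iterating and using (4.8),

$$\mathbb E|z^k|^2=W_0\le Cq^{k-k_0}(1+2k\nu)+\nu\sum_{j\ge1}jq^j=O(q^k+\nu).$$

The bound on $\widehat{\mathcal L}$ follows from (4.10), since the $Q$-term is $O(|z^k|^2)$.

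(ii) We follow the error-bound argument of Luo and Tseng [19]. The sequence $\mathcal L(w^k)$ is bounded above by Lemma 3, and $z^k\to0$ by Theorem 1. By (a), a nearest point $\tilde w^k$ to $w^k$ in the closed set $\Omega^*$ satisfies $|w^k-\tilde w^k|=O(|z^k|)$ for large $k$. Hence $\Delta\tilde w^k\to0$, and by (b), $\mathcal L(\tilde w^k)$ is eventually a constant $F^*$.

By (c) and the Lipschitz continuity of the gradient of $\mathcal L-g$, for large $k$ we have

$$\mathcal L(w')\ge\mathcal L(w)+\langle p,w'-w\rangle-C|w'-w|^2$$

both for $(w,w',p)=(w^k,\tilde w^k,p^k)$ and for $(w,w',p)=(\tilde w^k,w^k,0)$. These two inequalities give (4.10). By (i), $|\Delta w^k|=O(q^{k/2})$, so $w^k$ converges R-linearly. Its limit lies in $\Omega^*$ by Theorem 1. ∎

**Remark 5.** Theorem 2 is a supplement to the main theorem and differs from [12, Theorem 2]. Its prefactor is a constant rather than the initial potential gap. For random iterates we assume (4.10), and do not claim that the local Assumption 2 implies it.

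## 5. Examples

The first example shows that our hypotheses can be met. The other two show why the condition of [12] had to be changed beyond (4.9).

**Example 1** (Mini-batch steps). Let $f$ and $g$ be bounded below, with $\nabla f$ Lipschitz and Assumption 1(c) satisfied. Take $\psi_1=\psi_2=\frac\delta2|\cdot|^2$ with $\delta\ge L_f+2$, and solve (3.3) exactly. Both subproblems are coercive. The integrability in Remark 1 follows by induction, on comparing the objective of (3.2) at $y^k$ and $y^{k-1}$ and noting that (3.3) is a linear system.

With $e^k=\widetilde\nabla f(x^{k-1})-\nabla f(x^{k-1})$, the optimality condition of (3.3) gives

$$\xi^k=\nabla f(x^k)-\nabla f(x^{k-1})-\delta\Delta x^k-e^k.$$

Together with (2.1), it also gives

$$G^k\ge\tfrac\beta2|A\Delta x^k|^2+\big(\delta-\tfrac{L_f}2\big)|\Delta x^k|^2+\langle e^k,\Delta x^k\rangle\ge\tfrac\beta2|A\Delta x^k|^2+\tfrac\delta2|\Delta x^k|^2-\tfrac12|e^k|^2.$$

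Since $(L_f+\delta)^2+1\le\delta^4$, the criteria (3.4) and (3.5) hold for every $\beta$, with $c=\delta^2=L_{\psi_2}\delta$ and $c'=1/2$. Thus (4.3) holds for small $\theta$ and large $\beta$, and Remark 3 applies.

In fact, the last display gives (4.7) with $-\delta/2$ in place of $\Lambda/2$. This alone proves Lemma 3 when $\alpha<(1-\theta)\delta/2$. So here conclusions (i) and (ii) of Theorem 1 hold for *every* $s\in(0,2)$ and $\theta\in[0,1)$ once $\beta$ is large.

**Example 2** (Condition (4.9) is insufficient). In one dimension, take $f=0$, $g(y)=\operatorname{dist}(4y,\mathbb Z)$ and the constraint $x-4y=0$. Let $\psi_1(t)=\psi_2(t)=t^2/8$, so that $\delta=1/4$ and $c=1/16$. Choose

$$s=1,\qquad\beta=\tfrac38,\qquad\theta=\tfrac47,\qquad\tau=\tfrac14.$$

With $L_f=0$ we get $\widehat A+\widehat B=2\widehat A=5/48$ and $\widehat C=6/49$. Both are below $\delta/2=1/8$, so (4.9) holds, as it does for small $L_f>0$. We claim that

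$$x^k=k,\qquad y^k=\tfrac k4,\qquad\lambda^k=-\tfrac1{16},\qquad\bar x^k=k+\tfrac4{11}$$

is a run of Algorithm 1.

The extrapolation and multiplier rules hold because $v^k=7/11$ and $r^k=0$. The criteria hold because $\xi^k=1/16=c$, $G^k=1/8=\delta/2$ and $\Delta x^k=1$. In the variable $t=4y-(k-1)$, the objective of (3.2) is, up to a constant,

$$\operatorname{dist}(t,\mathbb Z)+\tfrac{25}{128}\big(t-\tfrac{28}{55}\big)^2.$$

Its minimizers lie in $[0,1]$. There the quadratic has slope less than $1$ in absolute value, so a minimizer is an endpoint. Since $28/55>1/2$, it is $t=1$, which proves the claim.

Along this run $\mathcal L(w^k)=0$, yet $|\nabla f(x^k)-A^\top\lambda^k|=1/16$ for all $k$. The $\bar x$-derivative of the potential of [12] is the nonzero constant $-2\widehat Cv^k$. Thus the conclusion of Theorem 1 fails.

**Example 3** (Criterion (3.5) does not allow $\theta=1$). Take $f=g=0$, $A=1$, $B=0$, $b=0$ and $\theta=1$. Whatever the other parameters are, $w^k=0$ and $\bar x^k=(-1)^k$ form a run of Algorithm 1. The $\bar x$-derivative of the potential of [12] has absolute value $2\widehat C>0$ for all $k$.

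## 6. Conclusions

The $O(1/K)$ rate of the ISBI-ADMMs follows from a single summed estimate for the augmented Lagrangian. In the norm of Definition 3, a delay costs only a boundary term, and this observation replaces the memory terms of the usual potential. The proof keeps the nonconvex regularizer, the stochastic inexact criteria, the inertial step and all dual stepsizes in $(0,2)$. We do not claim that the constants in (4.3) are optimal.
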